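# Certifying Human-AI Complementarity from Two Confusion Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a human and a model, evaluated separately, are guaranteed to predict better together. Following Nalisnick et al., each is calibrated for some partition, and the human reports one label sampled from her belief. Let $C$ be her confusion matrix and $F$ the model's expected confusion matrix. We show that unless $F\succeq C$ or $F\preceq C^3$, an explicit combination has strictly lower Brier or log loss than both members, however their partitions are related. Both matrix bounds are sharp for weak predictors, for any number of classes. For two balanced classes, we determine exactly when such a guarantee exists. The lower threshold is a ratio of theta-type series and is attained by a discrete Gaussian team.

## 1 Introduction

A human-AI team is *complementary* if it outperforms each of its members. This often fails in practice [1], so one would like to verify it before deployment. Yet the members are usually evaluated apart: a hospital has records of its doctor's errors, and a vendor has a test set for its classifier. Neither data set shows whether the two fail on the same patients. The combination method of Kerrigan et al. [2] fills this gap by assuming conditional independence.

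Nalisnick, Zhang, Qian and Wang [3] recently analyzed such teams when the model is calibrated and the human samples her label from a calibrated belief. Their conclusions are largely negative. Sampling prevents the team from inheriting the human's calibration, and dependence makes the method of [2] count evidence twice.

In this work, we ask whether the same assumptions can *force* complementarity. **Can the two confusion matrices alone certify that a combination beats both members?** They can, because a calibrated sampler's confusion matrix reveals how much of her answer is private noise, which no model can share. Specifically, we:

- Prove that complementarity is certified unless $F\succeq C$ or $F\preceq C^3$, with explicit rules and margins (Theorem 3.2). In particular, equally good members are always complementary when sampling costs the human her calibration (Corollary 3.3).
- Prove that both matrix bounds are sharp in the weak-signal limit, for every class prior (Theorem 3.4).
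- Find the exact range of certifiable models for two balanced classes, at every level of human accuracy (Theorem 4.1).

## 2 Background & Related Work

**Notation & Setting.** The label $y\in\{1,\dots,K\}$ has a prior $\pi$ with full support. The model outputs a probability vector $f$, and the human outputs a label $h$. A *rule* maps $(f,h)$ to a probability vector. The risk of a predictor $p$ is $R(p)=\mathbb E\,\ell(p,y)$, where $\ell$ is either the Brier loss $|e_y-p|^2$ or the log loss $-\log p_y$.

We write $|a|$ for the Euclidean norm and $\langle a,b\rangle=\sum_i\pi_ia_ib_i$. Self-adjointness and the semidefinite order $\preceq$ refer to $\langle\cdot,\cdot\rangle$. For $M\succeq0$, let $\|a\|_M=\langle a,Ma\rangle^{1/2}$.

### 2.1 Prior Work on Complementarity

**Guarantees from Joint Information.** Steyvers et al. [4] and Guo, Wu and Yiu [5] describe regions of complementarity in parametric models, as a function of the correlation between the members. Byun and Wilder [6] obtain robust improvements from the joint law of the two signals and a restriction on their error dependence. Guo, Li and Mu [7] and Kong et al. [8] combine calibration with the joint law of the forecasts. Our results use no joint observations and place no restriction on how the members' information is related.

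**Limits of Separate Evaluation.** For binary accuracy, Peng et al. [9] show that a deterministic rule for calibrated forecasts either essentially defers to one agent or can lose to all of them.

The closest work to ours is by de Oliveira, Ishii and Lin [10], who fix each source's joint law with the label and allow every coupling. For binary labels, the worst coupling is the Blackwell supremum of the sources. Hence a Blackwell-dominated source has no guaranteed value. We will see that this conclusion fails when one source is a calibrated sampler, and that it can fail with either member as the dominated one.

**Noisy Responses.** Sampling is an established model of human judgment [11]. Huang et al. [12] show that random responses can help a group of conditionally i.i.d. experts. Our starting point is Spearman's observation that an unreliable measurement cannot correlate strongly with anything else [13]. We pair it with the fact, used for ensembles by Jiang et al. [14], that a calibrated sampler agrees with the label exactly as often as with herself.

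### 2.2 Assumptions on Human and Model

We adopt the setting of [3].

**Assumption 2.1. Calibrated model and calibrated sampler.** There are partitions $\Phi_f,\Phi_h$ with $f=\mathbb P(y\mid\Phi_f)$ and $q=\mathbb P(y\mid\Phi_h)$. Conditionally on $(y,\Phi_f,\Phi_h)$, the human's label $h$ has law $q$.

A *team* is any joint law of $(y,\Phi_f,\Phi_h,h)$ satisfying this assumption. This covers both shared and hidden features. Any team can be realized with the shared features $\mathbf x=(\Phi_f,\Phi_h)$.

The two confusion matrices are $C_{ij}=\mathbb P(h=j\mid y=i)$ and $F_{ij}=\mathbb E[f_j\mid y=i]$. Calibration gives

$$\pi_iC_{ij}=\mathbb E[q_iq_j],\qquad \pi_iF_{ij}=\mathbb E[f_if_j].\tag{1}$$

Thus both are self-adjoint stochastic matrices with spectrum in $[0,1]$, as is familiar for data augmentation chains [15]. Also $h\sim\pi$, and the row $C_h$ equals $\mathbb P(y\mid h)$. We measure the human by $R(C_h)$, the smallest risk attainable from her report.

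**Definition 2.2. Certified complementarity.** The pair $(C,F)$ *certifies complementarity* if there are $\Delta>0$ and rules $g^f,g^h$, depending only on $(\pi,C,F)$ and the loss, such that every team with this prior and these matrices satisfies

$$R(g^f)\le R(f)-\Delta,\qquad R(g^h)\le R(C_h)-\Delta.$$

The rule attached to the better member then beats both by $\Delta$. Separate evaluation suffices to identify that member. For the Brier loss, the matrices already do so. With $\operatorname{acc}(M)=\sum_i\pi_iM_{ii}$, Equation 1 gives

$$R(f)=1-\operatorname{acc}(F),\qquad R(C_h)=1-\operatorname{acc}(C^2).\tag{2}$$

**Definition 2.3. Redundancy.** Let $g^*=\mathbb P(y\mid f,h)$. The human is *redundant* if $g^*=f$ almost surely. The model is *redundant* if $g^*=C_h$ almost surely.

A single team with a redundant member rules out certification, since $g^*$ is optimal for every proper loss. Conversely, certification implies that no team has a redundant member. In that case $g^*$ beats both members under every bounded strictly proper loss.

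## 3 Complementarity for Any Number of Classes

We first give a sufficient condition for certification and then study its sharpness.

### 3.1 A Window Between $C^3$ and $C$

Our rules adjust one member in a direction that correlates with its residual. This is the usual update in multicalibration [16].

**Lemma 3.1. Improvement by tilting.** Let $p$ be a rule, let $\psi$ be a real function of $(f,h)$, and let $a\in\mathbb R^K$. Suppose that

$$\mathbb E[\psi\,(a_y-p\cdot a)]\ge\delta>0,\qquad \mathbb E\psi^2\le b.$$

Then a rule determined by $(p,\psi,a,\delta,b)$ has risk at most $R(p)-\delta^2/(b|a|^2)$.

*Proof.* For $d\in\mathbb R^K$, let $p^d$ be the projection of $p+d/2$ onto the simplex for the Brier loss. For the log loss, let $p^d_i\propto p_ie^{d_i}$. In both cases,

$$\ell(p^d,y)\le\ell(p,y)-(d_y-p\cdot d)+|d|^2/4.$$

For the Brier loss, this follows by expanding the square. For the log loss, it follows from Hoeffding's lemma and $(\max_i d_i-\min_i d_i)^2\le2|d|^2$. Take $d=2\delta\psi a/(b|a|^2)$ and average. ∎

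It remains to find such a correlation without observing the members together.

**Theorem 3.2. Confusion matrices certify complementarity.**

1. If $\|a\|_F<\|a\|_C$ for some $a$, then tilting $f$ with $\psi=a_h$ lowers its risk, in every team, by at least
$$\frac{\|a\|_C^2\,(\|a\|_C-\|a\|_F)^2}{\langle a,a\rangle\,|a|^2}.$$
2. If $\|a\|_F>\|a\|_{C^3}$ for some $a$, then tilting $C_h$ with $\psi=f\cdot a$ lowers its risk, in every team, by at least
$$\frac{(\|a\|_F-\|a\|_{C^3})^2}{|a|^2}.$$

Hence $(C,F)$ certifies complementarity unless $F\succeq C$ or $F\preceq C^3$.

*Proof.* By Equation 1, $\mathbb E(q\cdot a)^2=\|a\|_C^2$ and $\mathbb E(f\cdot a)^2=\|a\|_F^2$. We average over the human's draw first and apply Cauchy–Schwarz afterwards:

$$\mathbb E[a_h(a_y-f\cdot a)]=\|a\|_C^2-\mathbb E[(q\cdot a)(f\cdot a)]\ \ge\ \|a\|_C(\|a\|_C-\|a\|_F).$$

Since $\mathbb E a_h^2=\langle a,a\rangle$, Lemma 3.1 gives the first claim.

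Next, $\mathbb E(q\cdot Ca)^2=\|Ca\|_C^2=\|a\|_{C^3}^2$. Therefore

$$\mathbb E[(f\cdot a)(a_y-C_h\cdot a)]=\|a\|_F^2-\mathbb E[(f\cdot a)(q\cdot Ca)]\ \ge\ \|a\|_F(\|a\|_F-\|a\|_{C^3}),$$

and Lemma 3.1 gives the second claim. ∎

**Relation to the Loss of Calibration.** In [3], a predictor $g$ is calibrated w.r.t. $\Phi_h$ if $\mathbb P(y\mid g,\Phi_h)=g$. For $g=C_h$, the left side is $q$. Thus $\mathbb E|q-C_h|^2$ is the squared calibration error caused by sampling. The same quantity determines whether the window below is nonempty.

**Corollary 3.3. Equally good members are complementary.** Complementarity is certified whenever

$$\operatorname{acc}(C^3)<\operatorname{acc}(F)<\operatorname{acc}(C).$$

This interval is nonempty if and only if $C_h$ is not calibrated w.r.t. $\Phi_h$. In that case it includes every model whose Brier risk equals the human's.

*Proof.* The functional $\operatorname{acc}$ is positive on nonzero matrices $M\succeq0$, so the first claim follows from Theorem 3.2. Since $C_h=\mathbb E[q\mid h]$,

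$$\mathbb E|q-C_h|^2=\operatorname{acc}(C)-\operatorname{acc}(C^2).$$

If this vanishes, then $C=C^2=C^3$. Otherwise $C$ has an eigenvalue in $(0,1)$, and $\operatorname{acc}(C^3)<\operatorname{acc}(C^2)<\operatorname{acc}(C)$. Now use Equation 2. ∎

### 3.2 Sharpness for Weak Predictors

Let $\Pi=\mathbf 1\pi^\top$ be the confusion matrix of an uninformed member, and let $E=\{a:\pi\cdot a=0\}$. We extend operators on $E$ by zero on constant vectors.

**Theorem 3.4. Both matrix bounds are sharp.** Fix $K$ and $\pi$. Let $A\succ0$ and $B\succeq0$ be self-adjoint operators on $E$. For all sufficiently small $\varepsilon>0$:

1. If $B\succeq A$, some team with $C=\Pi+\varepsilon A$ and $F=\Pi+\varepsilon B$ has a redundant human.
2. If $B\prec A^3$, some team with $C=\Pi+\varepsilon A$ and $F=\Pi+\varepsilon^3B$ has a redundant model.

See Appendix A for the proof. Since $C^3=\Pi+\varepsilon^3A^3$, the two hypotheses say that $F\succeq C$ and that $F\prec C^3$ on $E$, respectively.

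## 4 The Exact Window for Two Balanced Classes

We now remove the weak-signal restriction for a uniform label $y\in\{-1,1\}$. Write

$$u=\mathbb E[y\mid\Phi_f],\qquad v=\mathbb E[y\mid\Phi_h],\qquad t=\mathbb Eu^2,\qquad s=\mathbb Ev^2=\mathbb E[yh].$$

The matrices $F$ and $C$ are determined by their second eigenvalues $t$ and $s$. The human's accuracy is $(1+s)/2$.

Theorem 3.2 covers $s^3<t<s$. For example, let $s=1/2$ and $t=1/4$, so that both $u$ and $\mathbb E[y\mid h]=sh$ have mean squared error $0.75$. Because $\mathbb E[uh]\le\sqrt{st}$, the forecast $0.6u+0.3h$ has error below $0.71$ in every team.

The true window is always larger, because calibration constrains more than second moments. Let $r=(1-s)/(1+s)$ be the human's odds of error, and define

$$\tau(s)=s^2(1-\gamma),\qquad \gamma=\frac{4\sum_{k\ge1}r^{k^2}/(1+r^{2k-1})}{1+2\sum_{k\ge1}r^{k^2}}.\tag{3}$$

**Theorem 4.1. Exact range of certified complementarity.** Let $0<s<1$ and $0\le t\le1$. For either loss, complementarity is certified if and only if

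$$\tau(s)<t<s.$$

If $t\ge s$, some team has a redundant human. If $t\le\tau(s)$, some team has a redundant model. Moreover, $s^3(1-s)\le\tau(s)<s^3$.

See Appendix B for the proof. The strongest model that can be redundant comes from the team

$$\mathbb P(k,y,h)\propto r^{\,k^2-k(y+h)}\quad(k\in\mathbb Z),\qquad \Phi_h=k,\qquad\Phi_f=2k-y.\tag{4}$$

Most of the proof goes into constructing a rule that profits from every stronger model.

**Models of Constant Confidence.** Suppose that $|u|=\sqrt t$ always, so the model's accuracy is $(1+\sqrt t)/2$. Theorem 4.1 gives the following rounded ranges.

| Human accuracy | $\tau(s)$ | $s^3$ | $s$ | Model accuracies with certified complementarity |
|---|---|---|---|---|
| 60% | 0.0068 | 0.008 | 0.2 | 54.1% to 72.4% |
| 75% | 0.0951 | 0.125 | 0.5 | 65.4% to 85.4% |
| 90% | 0.4303 | 0.512 | 0.8 | 82.8% to 94.7% |

Here both reports are binary symmetric channels, so one always Blackwell-dominates the other. Under the unrestricted couplings of [10], all three ranges would be empty.

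**Delegation and Accuracy.** The guarantee depends on the human's calibration, on combining the predictions, and on scoring probabilities.

**Proposition 4.2. Three settings with no window.** Fix any $s,t\in(0,1)$.

1. If the human is only assumed to have confusion matrix $C$, some joint law makes a member redundant.
2. In some team with hidden human features, no delegation policy based on the model's features beats the better member.
3. In some team, no rule has higher 0–1 accuracy than the better member.

*Proof.* For (1) and (2), let $u=\sqrt t\,w$, where $w$ is a symmetric noisy copy of $y$ with $\mathbb E[wy]=\sqrt t$. For (1), generate the less accurate of $w,h$ as a noisy copy of the other.

For (2), let $w$ be the model's only feature. Let the human see a conditionally independent symmetric copy of $y$ with correlation $\sqrt s$. By sign symmetry, neither member's conditional risk depends on $w$, so routing cannot help.

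For (3), draw an independent uniform $\eta\in[0,1]$. Show $y$ to the model when $\eta<t$ and to the human when $\eta<s$, and otherwise show a blank. When $\eta\ge\max(s,t)$, every rule is correct with probability $1/2$. Its accuracy is therefore at most $(1+\max(s,t))/2$, which the better member attains. ∎

## 5 Discussion, Limitations, Future Work

Sampling costs the team the human's calibration [3]. We have shown that it also limits how redundant the members can be, by an amount visible in her confusion matrix. A model ties with the human in Brier risk at $F=C^2$. It cannot make her redundant unless $F\succeq C$, and she cannot make it redundant unless $F\preceq C^3$.

**Limitations.** We assume exact calibration, exact sampling, and population confusion matrices for a common distribution. We report no experiments. The human baseline is the best use of her reported label, rather than her unobserved belief $q$. Our margins are not claimed to be optimal. Outside the balanced binary case, we prove sharpness only for weak predictors.

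**Future Work.** The exact window for unequal priors or more classes remains open. It would also be useful to treat humans who choose their most likely label more often than sampling predicts. Repeated queries could then measure the response noise that calibration identifies here.

## A Proof of Theorem 3.4

A centered random vector $Z\in E$ has covariance $A$ if $\mathbb E[\langle a,Z\rangle Z]=Aa$ for all $a$. If $Z$ is bounded and $\varepsilon$ is small, then $q_i=\pi_i(1+\sqrt\varepsilon Z_i)$ is a probability vector. By Equation 1, its confusion matrix is $\Pi+\varepsilon A$.

**Redundant human.** Take independent, bounded, centered $Z,Z'$ with covariances $A$ and $B-A$. Set $\Phi_h=Z$, $\Phi_f=(Z,Z')$, and

$$\mathbb P(y=i\mid Z,Z')=\pi_i\big(1+\sqrt\varepsilon(Z_i+Z_i')\big).$$

The matrices are as required. Since $\Phi_f$ refines $\Phi_h$, the human is redundant.

**Redundant model.** Let $b_1,\dots,b_{K-1}$ be an orthonormal eigenbasis of $A^{-3/2}BA^{-3/2}$ on $E$, with eigenvalues $\rho_k^2<1$. Let $\sigma$ be uniform on $\{-1,1\}^{K-1}$. For a sign vector $w$, put

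$$Z=A^{1/2}\sum_k\sigma_kb_k,\qquad \bar Z(w)=A^{1/2}\sum_k\rho_kw_kb_k,\qquad \kappa_w(\sigma)=\prod_k\frac{1+\rho_kw_k\sigma_k}{2}>0.$$

Define

$$p(w\mid j)=\mathbb E[\kappa_w(1+\sqrt\varepsilon Z_j)]=2^{1-K}\big(1+\sqrt\varepsilon\bar Z_j(w)\big).$$

For each $(w,i)$, let $d$ be the vector with entries $d_j=\mathbb E[Z_iZ_j]\,p(w\mid j)$, and set

$$\lambda_{w,i}(\sigma)=\kappa_w(\sigma)+\varepsilon\,\pi\cdot d+\sqrt\varepsilon\,\langle A^{-1}(d-\Pi d),Z\rangle.$$

This is positive for small $\varepsilon$. Summing $d$ over $w$ gives $\mathbb E[Z_iZ]\in E$, and $\langle A^{-1}\mathbb E[Z_iZ],Z\rangle=Z_i$. Hence $\sum_w\lambda_{w,i}=1+\sqrt\varepsilon Z_i$. Therefore

$$\mathbb P(w,y=i,h=j\mid\sigma)=\pi_i\lambda_{w,i}(\sigma)\,q_j$$

defines a team with $\Phi_h=\sigma$, $\Phi_f=w$ and $C=\Pi+\varepsilon A$.

By construction, $\mathbb E[\lambda_{w,i}(1+\sqrt\varepsilon Z_j)]=p(w\mid j)+\varepsilon d_j$. It follows that

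$$\mathbb P(w,y=i,h=j)=\pi_i\pi_j\big(1+\varepsilon\mathbb E[Z_iZ_j]\big)\,p(w\mid j)=\pi_jC_{ji}\,p(w\mid j).$$

Thus $y$ and $w$ are independent given $h$, and the model is redundant. Finally, $w$ is uniform, and for $a\in E$,

$$f\cdot a=\mathbb E[(Ca)_h\mid w]=\varepsilon^{3/2}\langle A\bar Z(w),a\rangle.$$

The vector $A\bar Z(w)$ has covariance $B$, so $F=\Pi+\varepsilon^3B$. ∎

## B Proof of Theorem 4.1

Put $\theta=\operatorname{artanh}s$ and $c=1-\gamma$, so that $r=e^{-2\theta}$ and $\tau(s)=s^2c$. Substituting $n=2k-1$ shows that Equation 3 is equivalent to

$$\gamma=\frac{\sum_{n\text{ odd}}e^{-n^2\theta/2}\operatorname{sech}(n\theta)}{\sum_{n\text{ odd}}e^{-n^2\theta/2}\cosh(n\theta)}.\tag{5}$$

We use the following lemma, proved in Appendix C. Its first assertion gives the stated bounds on $\tau$.

**Lemma B.1. A convex certificate.** We have $0<s-c\le s^2$. Moreover, there is a continuously differentiable $W:[-1,1]\to\mathbb R$ such that:

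(a) $\phi_y(v)=(v-y)W(v)$ is convex for both $y=1$ and $y=-1$.

(b) For every $m\in[-1,1]$,
$$\frac{1+m}2\,W\!\left(\frac{m-s}{1-sm}\right)-\frac{1-m}2\,W\!\left(\frac{m+s}{1+sm}\right)\ge m^2-c.$$

**(⇒)** Suppose that $t\ge s$. Let $w$ be a symmetric noisy copy of $y$ with correlation $\sqrt t$, and let $w'$ be a symmetric noisy copy of $w$ with correlation $\sqrt{s/t}$. Take $\Phi_f=(w,w')$ and $\Phi_h=w'$. This team has parameters $(s,t)$, and its human is redundant.

Next consider Equation 4. Given $k$, the variables $y$ and $h$ are i.i.d., and $\Phi_f$ is a function of $(k,y)$. So Assumption 2.1 holds. By symmetry, $y$ is uniform.

For each $y$, the map $k\mapsto n=2k-y$ is a bijection onto the odd integers. Since $4(k^2-ky-kh)=n^2-1-2nh-2yh$, we obtain

$$\mathbb P(n,y,h)\propto e^{-n^2\theta/2}\,e^{n\theta h}\,e^{\theta yh}.$$

Hence $\mathbb E[y\mid n,h]=sh$, so the human has parameter $s$ and the model is redundant. Also $u=s\tanh(n\theta)$ and $\mathbb P(n)\propto e^{-n^2\theta/2}\cosh(n\theta)$. Equation 5 gives $\mathbb Eu^2=\tau(s)$.

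Independently replacing $n$ by a blank, with a suitable probability, gives any $t\le\tau(s)$ and preserves redundancy.

**(⇐)** Suppose that $\tau(s)<t<s$. Theorem 3.2(1), with $a_y=y$, supplies $g^f$. We now construct $g^h$.

For $|m|\le1$, let $L_{m,y}$ be the tangent line of $\phi_y$ at $(m+sy)/(1+smy)$. For $1<\pm m\le1/s$, let

$$L_{m,y}(v)=L_{\pm1,y}(v)-M(1\mp v),$$

with $M\ge0$ chosen below. By (a), we have $L_{m,y}\le\phi_y$ on $[-1,1]$ in every case.

Let $\Lambda_m$ be the affine function, with slope $\Lambda_m'$, whose values at $h=\pm1$ are

$$\Lambda_m(h)=\sum_y\frac{1+syh}2\,L_{m,y}(h).$$

For $|m|\le1$, affineness and (b) give

$$\Lambda_m(m)=\sum_{y,h}\frac{(1+mh)(1+syh)}4L_{m,y}(h)=\sum_y\frac{1+smy}2\,\phi_y\!\left(\frac{m+sy}{1+smy}\right)\ge(1-s)(m^2-c).\tag{6}$$

For $\pm m>1$, we have $\Lambda_m(m)=\Lambda_{\pm1}(m)+M(|m|-1)$. We can therefore choose $M$, depending only on $s$, so that the lower bound in Equation 6 holds for all $|m|\le1/s$.

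Now take any team, and set

$$m=u/s,\qquad \psi=\frac{\Lambda_m'}s-\frac{L_{m,1}(h)-L_{m,-1}(h)}2.$$

As a function of $(u,h)$, $\psi$ is bounded and depends only on $s$. Direct substitution shows that

$$L_{m,y}(h)=\Lambda_m(m)+\frac{\Lambda_m'}s\,(y-u)-\psi\,(y-sh).\tag{7}$$

The middle term on the right has mean zero because the model is calibrated. The human's sampling and calibration give

$$\mathbb E L_{m,y}(h)=\mathbb E L_{m,y}(v)\le\mathbb E[(v-y)W(v)]=0.$$

Taking expectations in Equation 7 therefore yields

$$\mathbb E[\psi\,(y-sh)]\ge\mathbb E\Lambda_m(m)\ge\frac{1-s}{s^2}\,\big(t-\tau(s)\big)>0.$$

Lemma 3.1, with $p=C_h$ and $a_y=y$, supplies $g^h$. ∎

## C Proof of Lemma B.1

We solve (b) with equality on a half-line, as one solves a Stein equation [17], and extend the solution to an odd function. We then verify convexity.

### C.1 Construction and Property (b)

Let $\omega(x)=e^{-x^2/(2\theta)}$ and

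$$G(x)=\gamma\cosh x-\operatorname{sech}x=(\tanh^2x-c)\cosh x.$$

For real $z$, define

$$w(z)=\frac{2e^{-\theta/2}}{\omega(z)}\sum_{n=1,3,5,\dots}(\omega G)(z+n\theta).$$

Since $\omega(x)e^{\pm x}=e^{\theta/2}\omega(x\mp\theta)$, telescoping gives

$$e^xw(x-\theta)-e^{-x}w(x+\theta)=2G(x).\tag{8}$$

We claim that

$$w(0)=0,\qquad w(z)+w(-z)\le0\quad\text{for all }z.\tag{9}$$

As $\omega G$ is even, $w(z)+w(-z)$ is a positive multiple of $\gamma D(z)-N(z)$, where

$$D(z)=\sum_{n\text{ odd}}(\omega\cosh)(z+n\theta),\qquad N(z)=\sum_{n\text{ odd}}(\omega\operatorname{sech})(z+n\theta).$$

By Equation 5, $\gamma D(0)=N(0)$. It remains to show that $D$ is largest and $N$ is smallest at zero.

For $\lambda>0$, put $\Theta_\lambda(z)=\sum_{k\in\mathbb Z}e^{-\lambda(z+2k\theta)^2}$. By Poisson summation and Jacobi's triple product, this is a positive constant times

$$\prod_{j\ge1}\big(1+2\rho^{2j-1}\cos(\pi z/\theta)+\rho^{4j-2}\big)$$

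for some $\rho\in(0,1)$. Thus $\Theta_\lambda$ is largest at $0$ and smallest at $\theta$. Since $D=e^{\theta/2}\Theta_{1/(2\theta)}$, we have $D(z)\le D(0)$.

The product formula for $\cosh$ gives $\operatorname{sech}x=\mathbb E e^{-\lambda x^2}$, where $\lambda=\sum_{j\ge1}4E_j/((2j-1)^2\pi^2)$ and the $E_j$ are independent standard exponentials. Hence

$$N(z)=\mathbb E\,\Theta_{\lambda+1/(2\theta)}(z+\theta)\ge N(0).$$

This proves Equation 9.

Define $W(\tanh z)=w(z)$ for $z\ge0$, and extend $W$ to be odd. By Equation 9, $W(\tanh z)\ge w(z)$ for all real $z$. For $x\ge0$, Equation 8 then gives

$$e^xW(\tanh(x-\theta))-e^{-x}W(\tanh(x+\theta))\ge2G(x).$$

Both sides are even in $x$, so this holds for all $x$. Dividing by $2\cosh x$ gives (b) at $m=\tanh x$. The endpoints $m=\pm1$ follow by continuity, which is established next.

### C.2 A Series Decomposition

Put $\xi=e^{-2z}$ and $U(\xi)=w(z)$. Writing $n=2j+1$ in the definition of $w$ gives

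$$U(\xi)=\sum_{j\ge0}r^{j^2}\xi^j\,P(r^{2j+1}\xi),\qquad P(X)=\gamma(1+X)-\frac{4X}{1+X}.\tag{10}$$

This series is analytic for $|\xi|<1/r$, and $W(v)=U\big(\frac{1-v}{1+v}\big)$ for $v\ge0$. As $W(0)=0$, the odd function $W$ is continuously differentiable on $[-1,1]$.

Let $V(\xi)=(1-\xi)/(1+\xi)$ and $\epsilon=s-c$. Using $1-s=2r/(1+r)$ and clearing denominators, one obtains

$$P(X)=(1-s)\big[V(X/r)-XV(rX)\big]+\epsilon(1+X)-\zeta(X),\tag{11}$$

where

$$\zeta(X)=\frac{4(1-r)^2X^2}{(1+X)(r+X)(1+rX)}.$$

The bracket telescopes when inserted into Equation 10. Therefore

$$U=(1-s)V+\epsilon T-\sum_{j\ge0}Y_j,\tag{12}$$

where $T(\xi)=1+2\sum_{j\ge1}r^{j^2}\xi^j$ and

$$Y_j(\xi)=r^{j^2}\xi^j\zeta(r^{2j+1}\xi)=\frac{4(1-r)^2\,r^{j^2+4j+1}\,\xi^{j+2}}{(1+r^{2j}\xi)(1+r^{2j+1}\xi)(1+r^{2j+2}\xi)}.$$

Since $U(1)=V(1)=0$, the number $\epsilon$ is a weighted average of $\zeta(X)/(1+X)$ over the points $X=r^{2j+1}$, with weights proportional to $r^{j^2}(1+X)$. This function increases on $[0,1]$, because $X/(1+X)^2$ and $X/((r+X)(1+rX))$ both do. Evaluating it at $X=r$ gives

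$$0<\epsilon\le\frac{2r(1-r)^2}{(1+r)^2(1+r^2)}\le s^2.\tag{13}$$

This is the first assertion of the lemma.

### C.3 Elementary Estimates

Let $Y(\xi)=\xi^p/\prod_{i=1}^3(1+a_i\xi)$, with $p\ge3$ and $a_i,\xi\in(0,1]$. Then

$$0\le Y''\le p(p-1)\,Y/\xi^2.\tag{14}$$

To see this, put $\beta_i=a_i\xi/(1+a_i\xi)\le1/2$ and $\beta=\sum_i\beta_i$. Differentiation gives

$$\xi^2Y''/Y=(p-\beta)^2-p+\sum_i\beta_i^2.$$

This is at most $p^2-p$, since $\sum_i\beta_i^2\le\beta^2$. It increases with $p\ge3$. At $p=3$, the bound $\sum_i\beta_i^2\ge\beta^2/3$ shows that it is at least $\frac23(3-\beta)(3-2\beta)\ge0$.

We also need two series bounds for $0<r<1$:

$$4\sum_{j\ge1}j(j+1)r^{j^2}\le\frac{(1+r)(1+r^2)}{(1-r)^2}=1+3r+\sum_{n\ge2}(4n-2)r^n,\tag{15}$$

$$\sum_{j\ge1}(j+1)(j+2)r^{j^2+j-1}\le\frac1{(1-r)^2}=\sum_{n\ge0}(n+1)r^n.\tag{16}$$

In each, a left-hand term with $j\ge3$ and degree $n$ is at most the sum of the right-hand terms of degrees $n-1$ and $n$. These pairs of degrees are disjoint and exceed 5. It remains to handle $j=1,2$.

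For Equation 15, subtract those two terms from the right-hand terms of degree at most 4. The difference is

$$(1-2r)(1-3r)+10r^3(1-r).$$

The first summand is negative only on $(1/3,1/2)$. There it is at least $-1/24$, while the second exceeds $10/54$.

For Equation 16, use the right-hand terms of degree at most 5. The difference is

$$1-4r+3r^2+4r^3+5r^4-6r^5\ \ge\ (1-r)(1-3r)+3r^3\ =\ (1-2r)^2+r^2(3r-1).$$

The middle expression is nonnegative for $r\le1/3$, and the last is nonnegative for $r\ge1/3$.

### C.4 Property (a)

For $v\in[0,1]$ and $\xi=(1-v)/(1+v)$,

$$\phi_{-1}(v)=(1+v)\,U(\xi),\qquad \phi_1(v)=-(1+v)\,\xi U(\xi).$$

For any smooth $H$, the second derivative in $v$ of $(1+v)H(\xi)$ is $4H''(\xi)/(1+v)^3$. Also $\phi_y(-v)=\phi_{-y}(v)$, and both functions are continuously differentiable at zero. It therefore suffices to show that $\xi U$ is concave and $U$ is convex on $[0,1]$.

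**Concavity of $\xi U$.** Each $\xi Y_j$ is convex by Equation 14, and $(\xi V)''=-4/(1+\xi)^3\le-1/2$. Equations 12 and 13 give

$$(\xi U)''\le-\frac r{1+r}+\frac{4r(1-r)^2}{(1+r)^2(1+r^2)}\sum_{j\ge1}j(j+1)r^{j^2}.$$

The right side is nonpositive by Equation 15.

**Convexity of $U$.** For $0<b\le a\le1$ and $\xi\in[0,1]$,

$$\frac{1+a\xi}{1+b\xi}\le\sqrt{a/b},\tag{17}$$

because $a^{-1/2}+a^{1/2}\xi$ decreases in $a$ on $(0,1]$.

By Equation 11, the function $H=(1-s)V-Y_0$ satisfies

$$H(\xi)=P(r\xi)+(1-s)\,r\xi V(r^2\xi)-\epsilon(1+r\xi).$$

Differentiating twice and using Equation 17,

$$(1+r\xi)^3H''=8r^2\left[1-\frac{r^2}{1+r}\left(\frac{1+r\xi}{1+r^2\xi}\right)^3\right]\ge8r^2\left[1-\frac{\sqrt r}{1+r}\right]\ge4r^2.$$

For $j\ge1$, apply Equation 14 with $p=j+2$, and then apply Equation 17 to each factor in the denominator of $Y_j$. This gives

$$(1+r\xi)^3Y_j''\le4(1-r)^2(j+1)(j+2)\,r^{j^2+4j+1}\,r^{-3j}.$$

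Finally, $\epsilon T''\ge0$. Hence

$$(1+r\xi)^3U''\ge4r^2\Big[1-(1-r)^2\sum_{j\ge1}(j+1)(j+2)r^{j^2+j-1}\Big]\ge0$$

by Equation 16. This proves (a). ∎
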